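# Instance-Optimal Combinatorial Pure Exploration with Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration (CPE), a learner pulls $N$ arms of unknown value to find the feasible subset of largest total value. The simplest CPE algorithms keep one confidence interval per arm, and their guarantees degrade polynomially with the width of the class of feasible subsets. We determine what can be achieved with such intervals.

Suppose that $t$ pulls locate an arm's value within a radius proportional to $t^{-a}$, with arbitrary errors inside that radius. We give one algorithm that, for every class and every instance, uses at most $(1+a)^{1/a}$ times as many pulls as the best algorithm tailored to the instance, plus $2N$. This factor is $9/4$ at the statistical rate and is always below $e$. We prove that no deterministic algorithm has a smaller factor. It can be approached with a number of maximization-oracle calls per pull that does not depend on $N$.

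For stochastic arms, the algorithm removes the width from the bound of lil'CLUCB. It also yields the exact asymptotic sample complexity of CPE when different arms may be dependent.

## 1 Introduction

Many optimization problems have weights that can only be measured, with a precision that grows with the effort spent. The weights may be mean rewards, outputs of simulations, or limits of numerical procedures. The *combinatorial pure exploration* problem [CLK+14] models this situation. There are $N$ arms with unknown values $\mu_i$ and a decision class $\mathcal M\subseteq 2^{[N]}$, such as the paths or matchings of a graph. The task is to find the member of $\mathcal M$ of largest total value with few pulls. Best-$K$ identification is the case in which $\mathcal M$ consists of all sets of size $K$.

A natural approach is to keep an interval around each value and to stop once some set is optimal for all values in the intervals. This needs only a maximization oracle, and it assumes nothing about how the errors of different arms are related. The difficulty is to decide which interval to shrink.

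Jiang, Li and Qiao [JLQ17] studied two rules. Their lil'CLUCB follows [CLK+14] and pulls the widest interval on which two competing sets disagree. Up to logarithmic factors it takes $\mathrm{width}(\mathcal M)^2\sum_i\Delta_i^{-2}$ samples, where $\Delta_i$ is the gap of arm $i$ and the width can be of order $N$. Their lil'RandLUCB, defined only for Best-$K$, instead *divides* each pull between the two competing arms by a biased coin. It was the better rule in their experiments, although both rules received the same bound for Best-$K$.

This suggests two questions. How should a pull be divided in a general decision class? And how close can such a rule come to an algorithm that knows in advance which intervals must be shrunk? We answer both with an algorithm called PropCLUCB. Our results are as follows.

**The optimal ratio over all decision classes.** Let $B$ be the worst-case number of pulls of the best algorithm tailored to the instance. If the radii decay as $t^{-a}$, then PropCLUCB makes at most
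$$(1+a)^{1/a}\,B+2N$$
pulls (Theorem 3.1). The factor does not depend on $N$, the width, $|\mathcal M|$ or the gaps, and no deterministic algorithm improves it (Theorem 4.1). In contrast, the widest-interval rule can lose a factor $\Omega(N^{2/3})$ when $a=1/2$.

**Few oracle calls.** With $O(\varepsilon^{-3})$ oracle calls per pull, the factor grows only by $(1+\varepsilon)^{1/a}$. The two calls that lil'CLUCB already makes give the factor $81/16$ when $a=1/2$.

**Arbitrary rates.** The intervals may also shrink in any unknown manner. Against an allocation that must succeed with intervals $\kappa>1$ times wider, PropCLUCB has ratio $\kappa/(\kappa-1)$. This is optimal up to rounding, and at $\kappa=1$ no ratio below $N$ is possible (Theorems 3.2 and 4.2).

**Stochastic arms.** We replace $\mathrm{width}(\mathcal M)^2\sum_i\Delta_i^{-2}$ by the value $\Lambda$ of a convex program. This value is never larger and can be polynomially smaller (Theorem 5.1). For Gaussian arms of variance $\sigma^2$, the optimal sample complexity among algorithms that do not assume independence between arms is $(2+o(1))\sigma^2\Lambda\log\delta^{-1}$ (Theorem 5.2).

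The main step is to extract from the current intervals a linear inequality that every sufficient allocation satisfies, whichever set turns out to be optimal. A concave quadratic program over the convex hull of $\mathcal M$ provides this inequality with no loss in the constant.

### 1.1 Related Work

The closest earlier algorithms are CLUCB [CLK+14], lil'CLUCB [JLQ17] and that of Gabillon et al. [GLG+16]. The last replaces the width by the sizes of individual symmetric differences. To our knowledge, no constant ratio to the best interval allocation was known for general decision classes.

For *independent* stochastic arms, errors partly cancel in long sums, and several algorithms exploit this [CGL+17, CK19, KJKJ20]. In that model our bound exceeds the instance lower bound of [CGL+17] by at most one factor of the width, up to logarithms, and those algorithms can be better. Their guarantees do not cover biased or dependent errors. For a single best arm with independent Gaussian rewards, the instance-wise complexity is now known up to constants [AKL26, YZZ26].

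Best-arm identification with deterministic error bounds appears in [JT16, PMR22]. Computing with uncertainty intervals goes back to Kahan [Kah91]. Constant ratios are known there for selection and spanning trees [EHK+08], also when a query only refines an interval [GSS11]. General set systems admit no constant ratio (see [MS23]). That literature compares with the cheapest certificate for the intervals that were actually reported. We fix the values and take the worst case over the errors.

Several ingredients have precedents:

- Dividing effort within a violated constraint goes back to Pitt [Pit85]. The coin of [JLQ17] reappears as information-directed selection [QY23].
- Comparing two draws from one distribution is the idea of top-two sampling [Rus16].
- Fractional solutions under interval uncertainty are used in minmax regret [MJC15].
- Our inner loop is the Frank–Wolfe method [FW56], and our rounding is cumulative tracking as in [GK16].
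- The lower bound uses the triangular pattern of online matching [KVV90, DJ12]. Its constant is that of Hardy's inequality for negative exponents [Kno28].
- The lower bound in Theorem 5.2 reflects the principle that evidence can be averaged, but not multiplied, under arbitrary dependence [VW21].

## 2 Preliminaries

**Notations.** Sets are identified with their indicator vectors. We write $v(S)=\sum_{i\in S}v_i$, and $\circ$ denotes the coordinatewise product. $\mathrm{Oracle}(v)$ returns a maximizer of $v(M)$ over $M\in\mathcal M$.

The maximizer $\mathrm{OPT}$ of $\mu$ is assumed unique, and $\Delta_M=\mu(\mathrm{OPT})-\mu(M)$. Arms that belong to all feasible sets or to none are discarded. The gap of arm $i$ is $\Delta_i=\min\{\Delta_M: i\in M\triangle\mathrm{OPT}\}$, and $H=\sum_i\Delta_i^{-2}$. Logarithms without a base are natural.

**The Interval Model.** After its $t$-th pull, arm $i$ reports a center $c_i(t)$ and a radius $u_i(t)$ with
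$$|c_i(t)-\mu_i|\le u_i(t).$$
The radii are nonincreasing in $t$. An instance consists of $\mathcal M$, $\mu$ and the radii, and an adversary chooses the centers. Every algorithm starts by pulling each arm once, and $T_i$ denotes the number of pulls of arm $i$. An algorithm is *sound* if, for all values and centers, any set it outputs has maximum value.

**Complexity Measures.** A vector $r\ge0$ is *admissible* if
$$r(M\triangle\mathrm{OPT})\le\Delta_M\qquad\text{for all }M\in\mathcal M.$$
Equivalently, $\mathrm{OPT}$ stays optimal when each $\mu_i$ moves by at most $r_i$. For $\kappa\ge1$, define
$$B_\kappa=\min\Big\{\sum_iT_i:\ T\in\{1,2,\dots\}^N,\ \big(2\kappa\,u_i(T_i)\big)_i\text{ is admissible}\Big\}.$$
Then $B=B_1$ is the exact complexity of the instance.

**Lemma 2.1.** *For every instance there are centers on which every sound algorithm makes at least $B$ pulls. Some sound algorithm, tailored to the instance, makes at most $B$ pulls for all centers.*

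For stochastic arms we use
$$\Lambda=\min\Big\{\sum_ir_i^{-2}:\ r\text{ is admissible}\Big\}.$$
Let $\mathrm{Low}$ be the same minimum under the constraints $\sum_{i\in M\triangle\mathrm{OPT}}r_i^2\le\Delta_M^2$. For independent Gaussian arms of unit variance and $\delta<0.1$, every algorithm with error probability at most $\delta$ takes $\Omega(\mathrm{Low}\cdot\log\delta^{-1})$ samples in expectation [CGL+17].

We use one property of the width, which is immediate from its definition in [CLK+14]. For distinct $M,M'\in\mathcal M$, there is a nonempty $b\subseteq M\triangle M'$ with $|b|\le\mathrm{width}(\mathcal M)$ such that $M\triangle b$ and $M'\triangle b$ are both in $\mathcal M$.

**Lemma 2.2.** $\ \mathrm{Low}\le\Lambda\le\min\{\mathrm{width}(\mathcal M)\cdot\mathrm{Low},\ \mathrm{width}(\mathcal M)^2H\}$.

Both lemmas are proved in Appendix A.

## 3 PropCLUCB

### 3.1 Algorithm for CPE

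A round of PropCLUCB begins like a round of lil'CLUCB. It computes the best set $x$ for the centers, and then the set $z$ with the largest possible advantage over $x$. If this advantage $G$ is zero, the algorithm stops.

Otherwise it may move $x$ toward $z$, making $x$ fractional, and repeat. The loop ends with a vector $v$ that measures how much each arm is in dispute. One unit of credit is then divided among the arms in proportion to $v_iu_i$.

> **Algorithm 1: PropCLUCB$(\varepsilon)$, for $0<\varepsilon\le1/2$**
>
> Pull each arm once and set the credits $q_i\gets0$. Repeat the following round.
>
> 1. Let $c$ and $u$ be the current centers and radii. Set $x\gets\mathrm{Oracle}(c)$.
> 2. Set $z\gets\mathrm{Oracle}\big(c+u\circ(\mathbf 1-2x)\big)$ and compute
> $$V=\sum_iu_ix_i(1-x_i),\qquad A=\sum_iu_i|z_i-x_i|,\qquad G=c\cdot(z-x)+A.$$
> 3. If $G=0$, **return** $x$.
> 4. If $G\le2\varepsilon A$, set $v_i\gets|z_i-x_i|$ for all $i$ and go to line 7.
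> 5. If $G\le2(1+\varepsilon)V$, set $v_i\gets x_i(1-x_i)$ for all $i$ and go to line 7.
> 6. Set $x\gets x+\frac{G-2V}{2A}(z-x)$ and go to line 2.
> 7. Set $p_i\gets v_iu_i/\sum_jv_ju_j$ and $q_i\gets q_i+p_i$. Pull each arm until $T_i=1+\lceil q_i\rceil$.

We also allow $\varepsilon=0$. In that case, if the first test in line 3 fails, we take an exact maximizer $x$ of
$$c\cdot x+\sum_iu_ix_i(1-x_i)$$
over $\mathrm{conv}(\mathcal M)$, set $v_i=x_i(1-x_i)$, and go to line 7.

For $\varepsilon=1/2$, line 6 is never reached. The rule is then to divide the pull over the symmetric difference used by lil'CLUCB, in proportion to the radii.

After $n$ rounds the number of pulls lies between $n+N$ and $n+2N$. The algorithm never uses future radii. The following guarantees are proved in Appendix B.

**Theorem 3.1 (Polynomial Rates).** *Let $0\le\varepsilon\le1/2$, and let $u_i(t)=\sigma_it^{-a}$ with $a>0$ and $\sigma_i>0$. For every decision class, all values and all centers, PropCLUCB returns $\mathrm{OPT}$ after at most*
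$$\big((1+\varepsilon)(1+a)\big)^{1/a}B+2N$$
*pulls.*

**Theorem 3.2 (Arbitrary Rates).** *For arbitrary nonincreasing radii and every $\kappa>1+\varepsilon$ with $B_\kappa<\infty$, PropCLUCB returns $\mathrm{OPT}$ after at most*
$$\frac{\kappa}{\kappa-1-\varepsilon}\,B_\kappa+N$$
*pulls.*

Both rest on the next lemma.

**Lemma 3.3 (One Round).** *For $\varepsilon>0$, a round makes at most $2+5\varepsilon^{-3}$ oracle calls, and it makes two if $\varepsilon=1/2$.*

*Now let $\varepsilon\ge0$, and suppose that $|c_i-\mu_i|\le\eta u_i$ for all $i$, where $0\le\eta\le1$. Then the round either returns $\mathrm{OPT}$ or produces a distribution $p$ such that*
$$\sum_{i:\,p_i>0}p_i\,\frac{r_i}{u_i}\le1+\eta+2\varepsilon\qquad\text{for every admissible }r.\tag{1}$$

### 3.2 Generalization to Real Coefficients and Other Norms

Neither binary coefficients nor intervals are essential. Let $\mathcal Z\subset\mathbb R^N$ be finite, and let $z^*$ be the unique maximizer of $\mu\cdot z$. Fix a norm that depends only on the absolute values of the coordinates. Suppose that the current centers and radii always satisfy
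$$|(c-\mu)\cdot d|\le\|u\circ d\|\qquad\text{for all }d.$$
Intervals correspond to the $\ell_1$ norm, and ellipsoids to the $\ell_2$ norm. Call $r\ge0$ admissible if $\|r\circ(z^*-z)\|\le\mu\cdot(z^*-z)$ for all $z\in\mathcal Z$, and define $B_\kappa$ as before.

**Theorem 3.4 (Generalized PropCLUCB).** *For every such $\mathcal Z$ and norm, there is a deterministic algorithm that returns $z^*$ and satisfies the bounds of Theorems 3.1 and 3.2 with $\varepsilon=0$.*

The algorithm is given in Appendix E. We make no claim about its running time. It compares pairs of solutions and divides credit according to each arm's share of the norm of their difference. For the $\ell_2$ norm, radii $t^{-1/2}$ and a pair that exchanges arms $h$ and $l$, the share of $h$ is $T_l/(T_h+T_l)$. This is the coin of lil'RandLUCB.

## 4 Lower Bounds

The results of this section are proved in Appendix C. The first shows that the constant in Theorem 3.1 is exact.

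**Theorem 4.1 (Polynomial Rates).** *Let $a>0$, $u_i(t)=t^{-a}$ and $0<\rho<(1+a)^{1/a}$. There is a decision class on which no sound deterministic algorithm guarantees at most $\rho B+C$ pulls for all values and centers, whatever the constant $C$. This holds even if the algorithm knows the class and the radii and has unlimited computing power.*

We do not know whether randomization can improve this constant when the values are fixed before the algorithm's coins are tossed.

**Theorem 4.2 (Arbitrary Rates).** *Let $n\ge2$, $1\le\kappa<n/(n-1)$ and $0<\rho<n$. There is a decision class with $n$ arms on which no sound algorithm that learns the radii only by pulling guarantees at most $\rho B_\kappa+C$ expected pulls, whatever the constant $C$. This includes randomized algorithms.*

For $\kappa>1$, the best ratio against $B_\kappa$ therefore lies between $\lceil\kappa/(\kappa-1)\rceil-1$ and $\kappa/(\kappa-1)$.

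**Proposition 4.3 (Widest-Interval Rule).** *For radii $t^{-1/2}$, there are instances on which the sampling rule of lil'CLUCB makes $\Omega(N^{2/3})\cdot B$ pulls, even when all centers are exact. On these instances, $\mathrm{width}(\mathcal M)^2H=\Omega(N^{2/3})\cdot\Lambda$.*

## 5 lil'PropCLUCB

We now turn to stochastic arms. The $t$-th pull of arm $i$ returns $X_{i,t}$. Each sequence $(X_{i,t})_{t\ge1}$ is i.i.d. and $\sigma$-sub-Gaussian with mean $\mu_i$, but different sequences may be arbitrarily dependent.

An algorithm is *robustly $\delta$-correct* if it outputs a wrong set with probability at most $\delta$ under every such joint law. Algorithms that rely only on a union bound over per-arm intervals, such as lil'CLUCB, have this property.

For $\delta\le0.1$, lil'PropCLUCB is PropCLUCB$(1/2)$ with the empirical means as centers and with an iterated-logarithm radius in the style of [JMNB14]:
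$$U(t)=2\sigma\sqrt{\frac1t\log\frac{4N\log_2^2(2t)}{\delta}}.$$

**Theorem 5.1 (lil'PropCLUCB).** *With probability at least $1-\delta$, lil'PropCLUCB returns $\mathrm{OPT}$ and takes*
$$O\Big(N+\sigma^2\sum_ir_i^{-2}\big(\log\delta^{-1}+\log N+\log\log(e+\sigma/r_i)\big)\Big)$$
*samples, simultaneously for all positive admissible $r$. The hidden constant is universal.*

The choice $r_i=\Delta_i/\mathrm{width}(\mathcal M)$ recovers the CPE bound of [JLQ17]. The best choice gives $\sigma^2\Lambda$ times the logarithmic factors. The next theorem shows that $\Lambda$ is the right measure.

**Theorem 5.2 (Exact Asymptotics).** *Fix $\mathcal M$, $\mu$ and $h\in(0,1)$, and let $\delta\to0$.*

1. *A robustly $\delta$-correct variant of lil'PropCLUCB, which does not know $\mu$, takes at most $(1+h)\,2\sigma^2\Lambda\log\delta^{-1}$ samples with probability tending to one.*
2. *On independent Gaussian arms of variance $\sigma^2$, every robustly $\delta$-correct algorithm takes at least $(1-h)\,2\sigma^2\Lambda\log\delta^{-1}$ samples with probability tending to one.*

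The factor $9/4$ disappears here because the actual errors are much smaller than the radii when $\delta$ is small. Both theorems are proved in Appendix D.

## References

[AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[CGL+17] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.

[CK19] T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. COLT, 2019.

[CLK+14] S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NIPS, 2014.

[DJ12] N. Devanur, K. Jain. Online matching with concave returns. STOC, 2012.

[EHK+08] T. Erlebach, M. Hoffmann, D. Krizanc, M. Mihalák, R. Raman. Computing minimum spanning trees with uncertainty. STACS, 2008.

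[FW56] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart., 1956.

[GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.

[GLG+16] V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. AISTATS, 2016.

[GSS11] M. Gupta, Y. Sabharwal, S. Sen. The update complexity of selection and related problems. FSTTCS, 2011.

[JLQ17] H. Jiang, J. Li, M. Qiao. Practical algorithms for Best-K identification in multi-armed bandits. arXiv:1705.06894, 2017.

[JMNB14] K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.

[JT16] K. Jamieson, A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016.

[Kah91] S. Kahan. A model for data in motion. STOC, 1991.

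[KJKJ20] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. NeurIPS, 2020.

[Kno28] K. Knopp. Über Reihen mit positiven Gliedern. J. London Math. Soc., 1928.

[KVV90] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.

[MJC15] A. Mastin, P. Jaillet, S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. ISAAC, 2015.

[MS23] N. Megow, J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. IPCO, 2023.

[Pit85] L. Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale University, 1985.

[PMR22] R. Poiani, A. Metelli, M. Restelli. Multi-fidelity best-arm identification. NeurIPS, 2022.

[QY23] C. Qin, W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.

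[Rus16] D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.

[VW21] V. Vovk, R. Wang. E-values: calibration, combination and applications. Ann. Statist., 2021.

[YZZ26] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## A Proofs of the Preliminary Lemmas

*Proof of Lemma 2.1.* Report the interval $[\mu_i-2u_i(t),\mu_i]$ for $i\in\mathrm{OPT}$, and $[\mu_i,\mu_i+2u_i(t)]$ for the other arms. Suppose that a sound algorithm stops with counts $T$.

Let $\nu_i=\mu_i-2u_i(T_i)$ on $\mathrm{OPT}$ and $\nu_i=\mu_i+2u_i(T_i)$ elsewhere. Both $\mu$ and $\nu$ agree with every report. Hence the output is $\mathrm{OPT}$, and it also maximizes $\nu$. Since
$$\nu(\mathrm{OPT})-\nu(M)=\Delta_M-\sum_{i\in M\triangle\mathrm{OPT}}2u_i(T_i),$$
the vector $(2u_i(T_i))_i$ is admissible. Thus $\sum_iT_i\ge B$.

Conversely, pull the arms according to an allocation attaining $B$. Output $\mathrm{OPT}$ if it is optimal for all values in the reported intervals, and otherwise run any sound algorithm. On the given instance, every point of the $i$-th interval is within $2u_i(T_i)$ of $\mu_i$, so the test succeeds. ∎

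*Proof of Lemma 2.2.* The first inequality holds because $\|\cdot\|_2\le\|\cdot\|_1$.

Write $w=\mathrm{width}(\mathcal M)$, and call $b$ an *exchange* if $1\le|b|\le w$ and $\mathrm{OPT}\triangle b\in\mathcal M$. For $M\ne\mathrm{OPT}$, some exchange $b\subseteq M\triangle\mathrm{OPT}$ has $M\triangle b\in\mathcal M$, and then
$$\Delta_M=\Delta_{\mathrm{OPT}\triangle b}+\Delta_{M\triangle b}.$$
By induction on $|M\triangle\mathrm{OPT}|$, a vector $r\ge0$ is admissible as soon as $r(b)\le\Delta_{\mathrm{OPT}\triangle b}$ for all exchanges $b$.

This condition holds for $r_i=\Delta_i/w$. By Cauchy–Schwarz, it also holds for $r'/\sqrt w$ whenever $r'$ is feasible for the program defining $\mathrm{Low}$. ∎

## B Missing Proofs for PropCLUCB

*Proof of Lemma 3.3.* Let $x^0=\mathrm{Oracle}(c)$. On $\mathrm{conv}(\mathcal M)$, define the concave function
$$f(x)=c\cdot(x-x^0)+\sum_iu_ix_i(1-x_i),$$
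and let $f^*$ be its maximum. We have $f(x^0)=0$, $f(x)\le V$, and $\nabla f(x)=c+u\circ(\mathbf 1-2x)$.

For $y_i\in\{0,1\}$ and $x_i\in[0,1]$,
$$|y_i-x_i|=(1-2x_i)(y_i-x_i)+2x_i(1-x_i).$$
Hence, for every $y\in\mathcal M$,
$$c\cdot(y-x)+\sum_iu_i|y_i-x_i|=\nabla f(x)\cdot(y-x)+2V\le G,\tag{2}$$
with equality at $y=z$. In particular,
$$g:=G-2V=\max_{y\in\mathcal M}\nabla f(x)\cdot(y-x)\ge0.$$
Concavity gives
$$f^*\le f(x)+g\le V+g\le G.\tag{3}$$

**Number of oracle calls.** Suppose that $f(x)\ge0$, as is true initially. Then
$$c\cdot(z-x)\le c\cdot(x^0-x)=V-f(x)\le V,$$
so $g\le A$. At $x^0$ we have $V=0$ and $G=g\le A$. Thus the first pass ends the loop when $\varepsilon=1/2$.

If line 6 is reached, then $A<G/(2\varepsilon)$ and $g>\varepsilon G/(1+\varepsilon)>0$. The step size $s=g/(2A)$ lies in $(0,1/2]$. Since $\sum_iu_i(z_i-x_i)^2\le A$, the step increases $f$ by at least
$$sg-s^2A=\frac{g^2}{4A}>\frac{\varepsilon^3G}{2(1+\varepsilon)^2}\ge\frac{\varepsilon^3f^*}{5}.$$
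So $f$ stays nonnegative, and there are at most $5\varepsilon^{-3}$ steps. After any step $f^*>0$, so (3) gives $G>0$. The algorithm can therefore return only at $x=x^0$.

When $\varepsilon=0$, a positive $G$ at $x^0$ shows in the same way that $f^*>0$. At a maximizer of $f$ we have $g=0$, so $G=2V>0$ and the condition in line 5 holds.

Whenever line 7 is reached, $G>0$ forces $\sum_iv_iu_i>0$. So $p$ is well defined.

**Correctness.** Let $x^*$ be the indicator of $\mathrm{OPT}$, and write $\Delta(x)=\mu\cdot(x^*-x)$. By (2) with $y=x^*$,
$$\Delta(x)\le c\cdot(x^*-x)+\eta\sum_iu_i|x_i^*-x_i|\le G-(1-\eta)\sum_iu_i|x_i^*-x_i|.\tag{4}$$
If $G=0$, then $\Delta(x^0)\le0$, so $x^0=\mathrm{OPT}$.

**Inequality (1).** Let $r$ be admissible. Each $|x_i^*-x_i|$ is affine in $x$ on the unit cube, so
$$\sum_ir_i|x_i^*-x_i|\le\Delta(x)\qquad\text{for all }x\in\mathrm{conv}(\mathcal M).\tag{5}$$
It suffices to prove that $\sum_iv_ir_i\le(1+\eta+2\varepsilon)\sum_iv_iu_i$.

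*Case 1: the loop ends in line 5.* Here $v_i=x_i(1-x_i)\le|x_i^*-x_i|$ and $\sum_iv_iu_i=V$. By (4) and (5),
$$\sum_iv_ir_i\le\Delta(x)\le G-(1-\eta)V\le(1+\eta+2\varepsilon)V.$$

*Case 2: the loop ends in line 4.* Here $\sum_iv_iu_i=A$. By (4), $\Delta(x)\le G\le2\varepsilon A$. Moreover,
$$\Delta(z)=\Delta(x)+\mu\cdot(x-z)\le G+c\cdot(x-z)+\eta A=(1+\eta)A.$$
The triangle inequality and (5) give
$$\sum_iv_ir_i\le\Delta(x)+\Delta(z)\le(1+\eta+2\varepsilon)A.$$
This proves the lemma. ∎

Let $T^*$ attain $B_\kappa$. Taking $\eta=1$ and $r_i=2\kappa u_i(T_i^*)$ in (1) shows that every round that does not return satisfies
$$\sum_{i:\,p_i>0}p_i\,\frac{u_i(T_i^*)}{u_i(T_i)}\le\frac{1+\varepsilon}{\kappa},\tag{6}$$
where $T$ denotes the counts at the start of the round.

*Proof of Theorem 3.1.* Take $\kappa=1$ and consider the potential
$$\Phi=\frac1{1+a}\sum_iT_i^*\Big(\frac{q_i}{T_i^*}\Big)^{1+a}.$$
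At the start of a round, $q_i+p_i\le T_i$. By (6), the round increases $\Phi$ by at most
$$\sum_ip_i(T_i/T_i^*)^a\le1+\varepsilon.$$
After $n$ rounds, $\sum_iq_i=n$. Jensen's inequality with weights $T_i^*/B$ gives
$$\frac{B}{1+a}\Big(\frac nB\Big)^{1+a}\le\Phi\le(1+\varepsilon)n.$$
Thus $n\le((1+\varepsilon)(1+a))^{1/a}B$. The algorithm therefore stops, and it makes at most $n+2N$ pulls. ∎

*Proof of Theorem 3.2.* Call arm $i$ *deficient* while $T_i<T_i^*$. For any other arm, the ratio in (6) is at least one. So each round gives at least $1-(1+\varepsilon)/\kappa$ units of credit to deficient arms.

A deficient arm has $q_i\le T_i^*-2$ before the round, and so $q_i\le T_i^*-1$ after it. The total credit given to deficient arms is thus at most $B_\kappa-N$. Hence the number of rounds satisfies
$$n\le\frac{\kappa}{\kappa-1-\varepsilon}(B_\kappa-N).$$
Adding $2N$ proves the bound. ∎

## C Missing Proofs for the Lower Bounds

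### C.1 Proof of Theorem 4.1

The construction has a sequence of levels. At each level, the algorithm must make the *average* interval length of a set of arms small before it learns which of them matter at the next level. A tailored algorithm reaches the same average more cheaply, by concentrating on the arms that it will need again.

**Parameters.** For rational $\gamma\in(0,1)$, let
$$\lambda=\frac{1-\gamma^{1+a}}{1-\gamma}.$$
Then $\lambda\le1+a$, and $\lambda\to1+a$ as $\gamma\to1$. Choose $\gamma$ close to one, then $\eta\in(0,1)$ small, and then an integer $L$ large, so that $(1+2\eta)\gamma^a<1$ and
$$L(1-\gamma)(1+4\eta)^{-1/a}-1>\rho\big(L(1-\gamma)\lambda^{-1/a}+3\big).\tag{7}$$

Next choose integers $n,Q,P,t_0$ in this order, each sufficiently large given the earlier choices. For $1\le j\le L+1$, put
$$n_j=n\gamma^{j-1},\qquad b_j=\gamma^{aj},\qquad m_j=Q^{L+1-j},\qquad S_j=n_jm_jb_j.$$
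We require that every $n_j$ is an integer and that $m_1$ divides $P$. Let $R=2^n$, and number the subsets of $[n]$ from $1$ to $R$. Write $\#(A)$ for the number assigned to $A$.

The decision class will not depend on $t_0$. By rescaling the values, we may assume that an interval has length $(t/t_0)^{-a}$ after $t$ pulls. The *size* of arm $i$ is
$$w_i=\min\{1,(T_i/t_0)^{-a}\}.$$
Note that $T_i\ge t_0(w_i^{-1/a}-1)$.

**The decision class.** The *regular arms* are the pairs in $[n]\times[P]$. We call the first coordinate the type and the second the position. The positions are divided into consecutive *level-$j$ groups* of length $m_j$, so each level-$j$ group consists of $Q$ groups of the next level.

For each $j\le L$ and each $A\subseteq[n]$ with $|A|=n_{j+1}$, there is also a *price arm* $\pi(j,A)$. Its value will be $-\#(A)(1+\eta)S_j$.

A *legal sequence* of length $k\in\{0,\dots,L\}$ consists of:

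- sets $[n]=A_1\supset\dots\supset A_{k+1}$ with $|A_j|=n_j$;
- for each $j\le k$, a collection $X_j$ of exactly $\#(A_{j+1})$ level-$j$ groups, disjoint from the groups of $X_1,\dots,X_{j-1}$.

In particular, $X_j$ determines $A_{j+1}$. The feasible set of a legal sequence contains, for each $j\le k$, the arm $\pi(j,A_{j+1})$ and the *blocks* $A_j\times g$ for $g\in X_j$. The class $\mathcal M$ consists of these sets. In effect, every level-$j$ block has price $(1+\eta)S_j$.

**Claim.** *Let $M^*$ be the set of a legal sequence $(X_j^*,A_j)$ of length $k$. Suppose that the values of the regular arms lie in $[0,1]$, vanish outside $M^*$, and average at least $(1+2\eta)b_j$ on each level-$j$ block of $M^*$. Let $r\in[0,1+a]^N$ satisfy:*

- *$r\le\eta b_L/2$ on the regular arms of $M^*$;*
- *for each $j\le\min\{k+1,L\}$ and each level-$j$ group $g$, the average of $r$ on $A_j\times g$ is at most $b_j$.*

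*Then $\mu(M^*)-\mu(M)>r(M\triangle M^*)$ for every other feasible $M$.*

*Proof.* Let $(X_j)$ describe $M$, and let $j$ be the first level with $X_j\ne X_j^*$. An absent collection counts as empty. The two sequences have the same $A_j$, and their earlier levels cancel.

In estimating $\mu(M^*)-\mu(M)-r(M\triangle M^*)$, first set aside three contributions:

- the arms of either set at levels after $j$;
- the entries of $r$ on the level-$j$ price arms;
- the values that later blocks of $M^*$ place inside level-$j$ blocks of $M$.

Each level has at most $R$ blocks. So these contributions total at most $C_1m_{j+1}$ in absolute value, where $C_1$ depends only on $a$, $L$ and $n$.

In what remains, each group of $X_j^*\setminus X_j$ contributes its value minus its price minus its sum of $r$. This is at least
$$(1+2\eta)S_j-(1+\eta)S_j-\eta S_j/2=\eta S_j/2.$$
Each group of $X_j\setminus X_j^*$ contributes its price minus its sum of $r$, which is at least $\eta S_j$.

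At least one such group exists. The total is therefore at least $(\eta n_jb_jQ/2-C_1)\,m_{j+1}$, which is positive for large $Q$. ∎

Taking $r=0$ shows that $M^*$ is the unique optimum.

**The adversary.** The adversary reports any valid intervals for the price arms. For a regular arm it reports $[0,(t/t_0)^{-a}]$ until it assigns that arm a value, and any valid intervals afterwards. Arms that are never assigned a value have value zero.

It builds a legal sequence in stages $j=1,\dots,L$. During stage $j$, a level-$j$ group $g$ is *open* if it is disjoint from the groups already chosen and the average size on $A_j\times g$ is at least $(1+2\eta)b_j$.

We will show that each stage starts with at least $R+1$ open groups. This holds for stage 1, since all sizes are initially one and $P$ is large. A pull closes at most one group. The stage ends as soon as exactly $R+1$ groups are open. The adversary then sets one of them aside, say $g_0$, and proceeds in three steps.

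*Step 1: choose $A_{j+1}$.* At most $3LRm_1$ positions lie in open or previously chosen groups. For large $P$, the average size on $A_j\times[P]$ is therefore at most $(1+3\eta)b_j$. The average size on $A_j\times g_0$ is at least $(1+2\eta)b_j$.

Choose $A_{j+1}\subset A_j$ with $n_{j+1}$ elements so that
$$\text{the average size on }(A_j\setminus A_{j+1})\times[P]\text{ is at most }(1+4\eta)b_j,\tag{8}$$
$$\text{the average size on }A_{j+1}\times g_0\text{ is at least }b_j.\tag{9}$$
Such a set exists. The mean of $\ell$ numbers drawn without replacement from a list in $[0,1]$ has variance at most $1/\ell$. For large $n$, Chebyshev's inequality shows that a uniformly random $A_{j+1}$ violates each condition with probability less than $1/2$.

*Step 2: choose $X_j^*$.* Take $\#(A_{j+1})$ of the other $R$ open groups. Assign to every arm in their blocks a value equal to its current size. This agrees with all earlier reports and meets the hypothesis of the Claim.

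*Step 3: start the next stage, if $j<L$.* Sizes are at most one. By (9), the fraction of the $Q$ subgroups of $g_0$ that are open at level $j+1$ is at least
$$b_j-(1+2\eta)b_{j+1}=b_j\big(1-(1+2\eta)\gamma^a\big)>0.$$
For large $Q$, this gives at least $R+1$ open groups, as promised.

A sound algorithm cannot stop during a stage. The adversary could end the sequence there, or extend it by one level using open groups. Both choices agree with all reports, and by the Claim they have different unique optima.

If some stage never ends, the algorithm makes infinitely many pulls on an instance with finite $B$, and we are done. So assume that all $L$ stages end. The algorithm is deterministic, so the final values and the reported centers reproduce the run.

**Cost of the algorithm.** Let $W=t_0Pn/\gamma$. Then $t_0Pn_jb_j^{-1/a}=W$ for every $j$. The sets of arms in (8) are disjoint for different $j$. By Jensen's inequality, the number of pulls is at least
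$$\sum_{j=1}^Lt_0P(1-\gamma)n_j\big((1+4\eta)b_j\big)^{-1/a}-t_0Pn\ \ge\ W\big(L(1-\gamma)(1+4\eta)^{-1/a}-1\big).$$

**Cost of a tailored algorithm.** Set $r=\lambda b_j$ on the types in $A_j\setminus A_{j+1}$, set $r=b_{L+1}$ on the types in $A_{L+1}$, and set $r=1$ on the price arms. Since
$$(1-\gamma)\lambda b_j+\gamma b_{j+1}=b_j,$$
backward induction shows that the average of $r$ over the types in $A_j$ is $b_j$. Now lower $r$ to $\eta b_L/2$ wherever it exceeds that value on a regular arm of $M^*$. By the Claim, $r$ is admissible.

Hence $B\le\sum_i\lceil t_0r_i^{-1/a}\rceil$. This sum has three parts:

- Before lowering and rounding, the regular arms contribute $W(L(1-\gamma)\lambda^{-1/a}+1)$.
- Rounding them adds at most $Pn\le W$.
- The price arms and the arms of $M^*$ contribute at most $C_2t_0$, with $C_2$ independent of $P$ and $t_0$. This is at most $W$ for large $P$.

Thus
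$$B\le W\big(L(1-\gamma)\lambda^{-1/a}+3\big).$$
By (7), the number of pulls exceeds $\rho B$ by a fixed positive multiple of $W$. This exceeds $C$ for large $t_0$. ∎

### C.2 Proof of Theorem 4.2

Let $\mathcal M=\{\emptyset,[n]\}$ and $\mu_i=-\kappa(n-1)/n$, so that the only gap is $\kappa(n-1)<n$. Choose $(I,k)$ uniformly from $[n]\times\{2,\dots,K+1\}$. All radii equal $1/2$, except that arm $I$ has radius zero from its $k$-th pull onward. Use the centers of Lemma 2.1.

Pulling arm $I$ exactly $k$ times shows that $B_\kappa\le k+n-1$. So $\mathbb E[B_\kappa]\le K/2+n+1$.

A sound algorithm cannot stop before it sees a zero radius, since the interval lengths sum to $n$ until then. Given its coins, it follows a fixed sequence of pulls up to that moment. Each pull tests at most one of the $nK$ equally likely pairs $(I,k)$. Its expected number of pulls is therefore at least $nK/2$.

For large $K$, this exceeds $\rho\,\mathbb E[B_\kappa]+C$. So the guarantee fails for some $(I,k)$. ∎

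### C.3 Proof of Proposition 4.3

Take disjoint sets $C$ and $J$ with $|C|=k$ and $|J|=k^3$, so that $N=k^3+k$. Let
$$\mathcal M=\{\emptyset\}\cup\{C\cup\{j\}:j\in J\},$$
with values $0$ on $C$ and $-1$ on $J$.

The vector equal to $1/(2k)$ on $C$ and $1/2$ on $J$ is admissible. Hence $\Lambda\le8k^3$ and $B\le4\Lambda+N\le34k^3$. On the other hand, $H=N$ and $\mathrm{width}(\mathcal M)\ge k+1$, which gives the second statement.

With exact centers, lil'CLUCB compares $\emptyset$ with $C\cup\{j\}$, where $j$ has the largest radius in $J$. It therefore always pulls an arm of largest radius overall, and the counts differ by at most one. It can stop only when $\sum_{i\in C\cup\{j\}}T_i^{-1/2}\le1$. At that point some count is at least $(k+1)^2$, so all counts are at least $k^2$. It makes at least $k^5$ pulls. ∎

## D Missing Proofs for lil'PropCLUCB

*Proof of Theorem 5.1.* Fix an arm, and let $S_t$ be the sum of its first $t$ centered rewards. For $k\ge0$, put $L_k=\log(4N(k+1)^2/\delta)$. The maximal inequality for sub-Gaussian sums gives
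$$\Pr\Big[\max_{t\le2^{k+1}}|S_t|>2\sigma\sqrt{2^kL_k}\Big]\le2e^{-L_k}.$$
These probabilities sum to less than $\delta/N$. For $2^k\le t<2^{k+1}$, the threshold is at most $tU(t)$. So with probability at least $1-\delta$, all intervals of all arms are valid. No independence between arms is used.

For $\delta\le0.1$, the function $U$ is decreasing on $[1,\infty)$, because $2/\log2<\log40$. On the event above, apply Theorem 3.2 with $\varepsilon=1/2$ and $\kappa=3$. The algorithm returns $\mathrm{OPT}$ after at most $2B_3+N$ samples.

For admissible $r>0$, we have $B_3\le\sum_it_i$, where $t_i$ is the least $t$ with $6U(t)\le r_i$. Substituting in the definition of $U$ gives
$$t_i\le1+O\Big(\sigma^2r_i^{-2}\big(\log(N/\delta)+\log\log(e+\sigma/r_i)\big)\Big).$$
Summing over the arms proves the theorem. ∎

*Proof of Theorem 5.2.* Write $\ell=\log\delta^{-1}$, and let $\delta$ be small.

**The variant.** Set
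$$m=\lceil\ell^{1/4}\rceil,\qquad\beta^2=2\sigma^2\log(4N\ell^2/\delta),\qquad\beta_k=k\beta/m.$$
Run PropCLUCB$(1/m)$ in phases $k=1,\dots,m$. Use the empirical means as centers, and the radii $\beta_kt^{-1/2}$ in phase $k$. When a phase $k<m$ would return, start the next phase with the same samples and credits.

If the number of pulls would exceed $\ell^2$, switch to lil'PropCLUCB with confidence $\delta/2$, reading each reward sequence from its beginning.

By a union bound over arms and $t\le\ell^2$, the intervals of phase $m$ are all valid with probability at least $1-\delta/2$. The variant is therefore robustly $\delta$-correct.

**Upper bound.** With probability at least $1-2N\ell^2e^{-\ell/m^2}$, which tends to one, all errors with $t\le\ell^2$ are at most $\beta_1t^{-1/2}$. Assume this event. Then Lemma 3.3 applies in phase $k$ with $\eta=1/k$.

Let $r$ attain $\Lambda$, and put $\Phi=\frac23\sum_ir_iq_i^{3/2}$. By (1), a round in phase $k$ increases $\Phi$ by at most
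$$\sum_ip_ir_i\sqrt{T_i}\le\beta_k\Big(1+\frac1k+\frac2m\Big)\le\beta_k+\frac{3\beta}m.$$

Let $k\ge3$. Phase $k-1$ ended with $G=0$ and $x=\mathrm{OPT}$. By (2) and the error bound, the vector $(\beta_{k-2}T_i^{-1/2})_i$ was admissible at that time. Hence $\sum_iT_i\ge\Lambda\beta_{k-2}^2$. So if $n$ units of credit have been given out and the current phase is $k$, then
$$\beta_k\le\sqrt{(n+2N)/\Lambda}+2\beta/m.$$
This also holds for $k\le2$. The next increase of $\Phi$ is thus at most
$$\min\{\beta,\sqrt{n/\Lambda}\}+\xi\beta,\qquad\text{where }\xi=\frac5m+\frac{\sqrt{2N/\Lambda}}{\beta}\to0.$$

Jensen's inequality with weights $r_i^{-2}/\Lambda$ gives
$$\Phi\ge\tfrac23n^{3/2}\Lambda^{-1/2}=\int_0^n\sqrt{s/\Lambda}\,ds.$$
Comparing this with the sum of the increases yields
$$\int_0^n\big(\sqrt{s/\Lambda}-\beta\big)_+\,ds\le\xi\beta n.$$
For $n=\lceil(1+h/2)\Lambda\beta^2\rceil$, the left side is $\Omega(\beta^3)$ and the right side is $o(\beta^3)$. For small $\delta$, the algorithm therefore stops before this round, and no switch occurs. Since $\beta^2=(2+o(1))\sigma^2\ell$, part 1 follows.

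**Lower bound.** Let $\mathbb P$ be the law with independent Gaussian arms of means $\mu$. Suppose that, along a sequence $\delta\to0$, the algorithm stops within $(1-h)2\sigma^2\Lambda\ell$ samples with probability bounded away from zero.

Round each final count up to a positive multiple of $\lceil h\sigma^2\Lambda\ell/N\rceil$. The number of resulting vectors is bounded independently of $\delta$. So there is a constant $p_0>0$ such that, for each small $\delta$ in the sequence, some vector $t$ satisfies
$$\sum_it_i\le(1-h/2)\,2\sigma^2\Lambda\ell+N,\qquad\mathbb P[\text{the output is }\mathrm{OPT}\text{ and }T\le t]\ge p_0.$$

Put $r_i^2=2\sigma^2(1-h/4)\ell/t_i$. Then $\sum_ir_i^{-2}<\Lambda$ for small $\delta$, so $r$ is not admissible. Hence there is a vector $\nu$ with $|\nu_i-\mu_i|\le r_i$ under which $\mathrm{OPT}$ is strictly suboptimal. After a small perturbation, we may assume that $\nu$ has a unique optimum.

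Consider the first $t_i$ rewards of each arm $i$. Under $\mathbb P$, their log-likelihood ratio of $\mu_i$ against $\nu_i$ is Gaussian, with mean at most $(1-h/4)\ell$ and variance at most $2\ell$. Let $\alpha=\delta^{1-h/8}$, and let $E$ be the event that all $N$ likelihood ratios are at most $1/\alpha$. Then $\mathbb P[E]\to1$.

The measure $\alpha\,\mathbb P[\,\cdot\cap E]$ on these rewards has its $i$-th marginal dominated by $\mathcal N(\nu_i,\sigma^2)^{\otimes t_i}$. The $N$ differences are nonnegative measures with the same mass $1-\alpha\mathbb P[E]$. Add their product, rescaled to that mass, to $\alpha\,\mathbb P[\,\cdot\cap E]$. Then continue each sequence with independent $\mathcal N(\nu_i,\sigma^2)$ rewards.

The result is a joint law in which every arm $i$ is i.i.d. Gaussian with mean $\nu_i$. Under this law, the algorithm outputs the wrong set $\mathrm{OPT}$ with probability at least $\alpha(p_0-o(1))>\delta$. This contradicts robust correctness. ∎

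## E Generalization of PropCLUCB

*Proof of Theorem 3.4.* We keep the credits and replace the computation of $p$. In each round, choose a distribution on $\mathcal Z$ that maximizes
$$\mathbb E[c\cdot Z]+\tfrac12\,\mathbb E\|u\circ(Z-Z')\|,$$
where $Z$ and $Z'$ are independent draws from it. A maximizer exists by compactness. Write $d=Z-Z'$ and $D=\mathbb E\|u\circ d\|$.

The derivative of the objective toward the point mass at $z^*$ is nonpositive. That is,
$$\mathbb E\big[c\cdot(z^*-Z)+\|u\circ(z^*-Z)\|\big]\le D.$$
By the error bound, $\mathbb E[\mu\cdot(z^*-Z)]\le D$. If $D=0$, the distribution is the point mass at $z^*$, and the algorithm returns that point.

Otherwise, for each $d$ choose $g(d)\ge0$ of dual norm at most one with
$$\sum_ig_i(d)\,u_i|d_i|=\|u\circ d\|.$$
Such a vector exists because the norm depends only on absolute values. Define
$$p_i=\frac{\mathbb E\big[g_i(d)\,u_i|d_i|\big]}{D}.$$
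This is a distribution. For every admissible $r$, the triangle inequality gives
$$\sum_{i:\,p_i>0}p_i\frac{r_i}{u_i}\le\frac{\mathbb E\|r\circ d\|}{D}\le\frac{2\,\mathbb E\|r\circ(z^*-Z)\|}{D}\le\frac{2\,\mathbb E[\mu\cdot(z^*-Z)]}{D}\le2.$$
This is (1) with $\eta=1$ and $\varepsilon=0$. The proofs of Theorems 3.1 and 3.2 use no other property of $p$, so both bounds follow. ∎
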